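# Efficient Thompson Sampling over All Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent can explore and generalize at once by sampling from a posterior over clusterings of its state-action pairs. Because this posterior has been considered intractable, existing agents either discard most clusterings or use approximations with no finite-time guarantee. We show that, for any fixed number of outcomes, it can be sampled efficiently on average over the prior, however adaptively the data were collected. With $N$ pairs, $T$ steps and at most $\kappa$ clusters, expected total variation error $\delta$ costs $\kappa^{O(\kappa)}\mathrm{poly}(NT/\delta)$ real-arithmetic operations. No separation, identifiability or minimum number of visits is assumed. An entire run of exact posterior sampling can therefore be simulated in polynomial time under a mixture prior with a Poisson number of components, and in time $(NT/\delta)^{O(\log\log N)}$ under the Chinese restaurant process. The proof rests on a general sampler for adaptive experiments whose probabilities are rational functions of the parameters.

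## 1 Introduction

Posterior sampling [Thompson, 1933; Strens, 2000] turns a prior over environments into an exploration strategy, and its Bayesian regret guarantees hold for every prior [Osband *et al.*, 2013]. An agent can thus be made to generalize simply by giving it a prior under which state-action pairs fall into unknown clusters with shared dynamics [Asmuth *et al.*, 2009].

The obstacle is drawing the sample. Mandel *et al.* [2016] regard the full clustering posterior as out of reach and offer two substitutes. TCRL-Theoretic samples exactly, but only among a few clusterings read off a tree. TCRL-Relaxed allows many more, but merges greedily and has no regret bound. This leaves open whether an efficient agent can behave like posterior sampling over *all* clusterings.

A Bayesian agent does not need a sampler that works on every dataset, only one that works on the histories it is likely to see. Those histories are still awkward, for two reasons. First, many pairs have few visits, and a mixture observed a few times per item need not be identifiable [Teicher, 1963]. The posterior then spreads along thin curved sets, so one cannot estimate the clusters and sample near the estimate. Second, the agent decides what to observe, so the shape of these sets depends on the true parameters through the agent's own choices.

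We propose Thompson Clustering by Root Sampling (TCRS). It perturbs a few empirical frequencies, finds all parameters that reproduce them exactly, and reweights the solutions. We prove that a typical true parameter is proposed often enough, for every agent. The table compares costs, where $X=NT/\delta$.

| Method | At most $\kappa$ clusters | Poisson mixture | Chinese restaurant |
|---|---|---|---|
| Recursion over subsets | $2^{O(N)}X^{O(1)}$ | $2^{O(N)}X^{O(1)}$ | $2^{O(N)}X^{O(1)}$ |
| Enumerating sufficient statistics or a grid | $X^{O(\kappa)}$ | $X^{O(\log X/\log\log X)}$ | $X^{O(\log X)}$ |
| **TCRS** (Theorems 4.8 and 5.1) | $\kappa^{O(\kappa)}X^{O(1)}$ | $X^{O(1)}$ | $X^{O(\log\log N)}$ |

Both named priors are exchangeable and give positive probability to every clustering.

## 2 Setting and Background

We use the relative outcome model [Leffler *et al.*, 2007]. Taking an action in $\mathcal A$ at a state in $\mathcal S$ produces one of $d\ge2$ outcomes, which determines the reward and next state through known maps. Only the outcome distributions are unknown. We call the $N$ objects being clustered *items*. They may be all state-action pairs, or the states for one action.

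**Priors** A partition of the items into $K$ blocks of sizes $n_1,\dots,n_K$ has probability

$$v_K\prod_{k=1}^K\chi(n_k),\qquad \chi(n)=(1-\sigma)(2-\sigma)\cdots(n-1-\sigma). \tag{1}$$

Here $\sigma<1$, and the weights $v_K$ are given as input. Each block receives an independent outcome distribution $\theta_k$, uniform on the simplex.

Form (1) covers the Gibbs-type priors [Gnedin and Pitman, 2006]. The Chinese restaurant process (CRP) with concentration $\alpha$ has $\sigma=0$. The *Poisson mixture* draws $1+\mathrm{Poisson}(\lambda)$ components with symmetric Dirichlet($\gamma$) weights and assigns items independently. It has $\sigma=-\gamma$ [Miller and Harrison, 2018].

**Agents** An *agent* is any randomized rule that chooses the next item, or stops, on the basis of past observations. It makes at most $T$ observations. Its history $H$ lists the items chosen and the outcomes seen. If item $i$ has label $z_i$ and outcome counts $x_i\in\mathbb N^d$, then $H$ has probability $\prod_i\theta_{z_i}^{x_i}$ times a factor depending only on $H$ and the agent. We write $\theta^x=\prod_o\theta_o^{x_o}$.

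**PSRL** Before each episode, posterior sampling for reinforcement learning draws an MDP from the posterior, and it then follows an optimal policy of that MDP.

**Computation** We count exact real arithmetic operations, comparisons and uniform random draws. Extracting the real roots of a univariate polynomial costs a polynomial in its degree. The letter $C$ denotes a constant that may change between occurrences. It is absolute in Sections 4.1 and 4.2, and elsewhere may depend on $d$ and the prior's fixed parameters.

## 3 Related Work

**Clustering while exploring** BOSS [Asmuth *et al.*, 2009] uses a CRP prior. Its analysis assumes exact samples, while its implementation uses Gibbs sampling. Mandel *et al.* [2016] use such a sampler, with one CRP per action, as their baseline. Sampling error matters, since a small constant error can cause linear regret [Phan *et al.*, 2019]. Guarantees for Langevin versions of Thompson sampling rely on log-concavity [Mazumdar *et al.*, 2020], which mixtures lack.

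**Exact inference over partitions** Koivisto and Sood [2005] give exact algorithms for Dirichlet-multinomial partition models. Recursions over subsets take time exponential in $N$ [Kohonen and Corander, 2016; Greenberg *et al.*, 2018]. Recursions over sufficient statistics [Fearnhead, 2005] put the number of clusters in the exponent of the sample size. We remove it from that exponent.

**Sampling mixture posteriors** For Gaussian mixtures, Gibbs sampling can mix slowly, and some versions of posterior sampling are NP-hard on worst-case data [Tosh and Dasgupta, 2014; 2019]. Franzolini and Gaffi [2026] bound the cost of an iteration of Dirichlet process slice samplers.

The closest positive result is by Kumar *et al.* [2026], who sample Gaussian mixture posteriors in polynomial time on data drawn from the model. They need independent observations, fewer components than dimensions, and enough data to estimate the parameters. Our data are adaptive, clusters may far outnumber outcomes, and estimation may be impossible.

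**Sampling by solving equations** Solving randomly perturbed equations and correcting by a Jacobian is an established idea. It appears in generalized fiducial inference [Hannig, 2009], randomize-then-optimize [Bardsley *et al.*, 2014], sampling on algebraic manifolds [Breiding and Marigliano, 2020], and inference in nonidentifiable models [Wang *et al.*, 2026]. Our contribution is a proposal of this kind with a bound on the number of draws needed.

That bound requires a lower bound on the marginal likelihood. Singular learning theory [Watanabe, 2009] provides asymptotic ones for a fixed model, whereas we need uniformity over models and agents. Our grid argument adapts the covering method of Vitushkin and Yomdin [Yomdin and Comte, 2004]. Our treatment of adaptivity uses maximal-determinant bases, as in barycentric spanners [Awerbuch and Kleinberg, 2008].

## 4 TCRS

We first reduce sampling to finding a proposal that is large at the true parameter. We then build such a proposal for general rational models, and finally apply it to clustering.

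### 4.1 Preliminaries: Resampling and counting roots

A *proposal* is a randomized procedure that may fail, so its density $q$ integrates to at most one. Given a target density $\pi$ known up to a constant, *resampling* [Rubin, 1988] makes $n$ independent draws and returns one with probability proportional to its weight $\pi/q$. Failed draws have weight zero, and the output is arbitrary if all weights vanish. The following is a version of a standard bound (compare [Chatterjee and Diaconis, 2018]).

**Lemma 4.1.** *For every $M>0$, the output of resampling is within total variation distance $\pi\{\pi>Mq\}+M/n$ of $\pi$.*

*Proof.* Each weight has mean at most one. Where $0<\pi(\xi)\le Mq(\xi)$, Jensen's inequality shows that the output has density at least
$$\frac{n\pi(\xi)}{\pi(\xi)/q(\xi)+n-1}\ge\Big(1-\frac Mn\Big)\pi(\xi).\qquad\square$$

Given $H$, the true parameter $\xi^*$ is distributed according to the posterior. So when $\pi$ is the posterior, the expectation of $\pi\{\pi>Mq\}$ equals $\Pr[\pi(\xi^*\mid H)>Mq(\xi^*\mid H)]$. It suffices to compare the two densities at the truth.

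We use three standard facts about polynomials of degree at most $\Delta\ge2$ in $n$ real variables [Milnor, 1964; Warren, 1968; Basu *et al.*, 2006, Chapters 7 and 13].

- **(F1)** Their common zero set has at most $\Delta^{Cn}$ connected components.
- **(F2)** A finite subset of that zero set meeting every component can be computed in time $\Delta^{Cn}$ per polynomial.
- **(F3)** Any $s$ such polynomials realize at most $(s\Delta)^{Cn}$ sign vectors.

We also need a version that charges each variable for its own degree. Section 8 derives it from (F1) and (F2).

**Lemma 4.2.** *A polynomial system in $n$ variables, of degree at most $r_i\ge1$ in variable $i$, has at most $(\prod_i2nr_i)^C$ isolated real solutions. A list of solutions containing them can be computed in that much time per equation.*

### 4.2 Root sampling for rational models

A *coin model* has a parameter $u$, uniform on $\Omega=(0,1)^D$, and finitely many coins. Coin $j$ lands heads with probability $F_j(u)\in(0,1)$, a ratio of polynomials whose denominator is positive on $\Omega$.

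The coins are divided into *layers* $g=0,1,\dots$. Layer $g$ has a set of $D_g\ge1$ variables and a size $s_g\ge\max(D,2)$, and satisfies two conditions:

- It has at most $s_g$ coins. Their numerators and denominators have degree at most $s_g$ and involve only the layer's variables.
- For each of its variables $u_i$, it has a coin of bias $u_i$, which need never be tossed.

Layer 0 has all $D$ variables. Layers will let a few parameters have high degree without making the others expensive.

An agent adaptively makes at most $T$ tosses, seeing $h_j$ heads in $n_j$ tosses of coin $j$. For $\delta\in(0,1/2]$ put

$$L=\Big\lceil\log_2\frac{8T\sum_gs_g}{\delta}\Big\rceil,\qquad \Lambda=\prod_g(Ls_g)^{D_g},\qquad \mathbb D=\{1,2^{-1},\dots,2^{-3L}\}.$$

There are at most $\log_2\Lambda$ layers, and $(2D)^D\le\Lambda$. Call a set of coins *admissible* if it has at most $D_g$ coins from each layer $g$. There are at most $\Lambda$ admissible sets, and any set whose gradients are independent at some point is admissible.

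Let $r_i$ be the sum of $s_g^2$ over the layers containing $u_i$. Then $\prod_ir_i\le\Lambda^2$. By Lemma 4.2, for any set $S$ of $D$ coins, the system $F_S(u)=y$ has at most $B=\Lambda^C$ solutions in $\Omega$ with nonzero Jacobian determinant, and they can be found in time $\Lambda^C$.

Algorithm 1 RootPropose

```
Input: a coin model and the counts (h_j, n_j)
Choose an admissible set S of D coins uniformly
for j in S do
    Choose c uniformly from the list (0, 1, h_j/n_j), with 0/0 = 0
    Choose ρ uniformly from 𝔻
    Draw y_j uniformly from [c − ρ, c + ρ]
Find all u in Ω with F_S(u) = y and det ∇F_S(u) ≠ 0
Return each with probability 1/B, and otherwise fail
```

Let $\psi_j$ be the density of $y_j$ and $A\le\Lambda$ the number of choices of $S$. By change of variables, the proposal has density

$$q(u\mid H)=\frac1{AB}\sum_S|\det\nabla F_S(u)|\prod_{j\in S}\psi_j(F_j(u)). \tag{2}$$

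It can be sampled and evaluated in time $\Lambda^C$.

To compare it with the posterior, assign each coin a *tolerance* $\varepsilon_j\in\mathbb D$ and define

$$V_\varepsilon(u)=\mathrm{vol}\{v\in\Omega:|F_j(v)-F_j(u)|\le\varepsilon_j\text{ for all }j\},$$

$$J_\varepsilon(u)^2=\det\sum_j\frac{\nabla F_j\nabla F_j^{\top}}{\varepsilon_j^2}=\sum_{|S|=D}\frac{(\det\nabla F_S)^2}{\prod_{j\in S}\varepsilon_j^2}.$$

The last equality is the Cauchy–Binet formula. For suitable tolerances, the posterior density will be at most about $1/V_\varepsilon$ and the proposal density at least about $J_\varepsilon$. The next lemma shows that $V_\varepsilon J_\varepsilon$ is rarely small, however degenerate the model is. Write $\beta(u)=\prod_iu_i(1-u_i)$.

**Lemma 4.3.** *For every fixed $\varepsilon$,*
$$\int_\Omega\frac{\beta(u)}{V_\varepsilon(u)J_\varepsilon(u)}\,du\le\Lambda^C.$$

*Proof.* Put $f_j=F_j/\varepsilon_j$ and drop the subscript $\varepsilon$. The coordinates are coins with tolerance at most one. Hence $J\ge1$, and every square minor of the Jacobian of $f$ has absolute value at most $J$, since a nonzero minor can be completed to a $D\times D$ minor with coordinate rows. The function $\phi=\log(J/\beta)$ is smooth on $\Omega$ and tends to infinity at the boundary.

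For each admissible $S$, define $\Psi_S:\Omega\times\mathbb R^S\to\mathbb R^D$ by
$$\Psi_S(u,\mu)=-\nabla\phi(u)+\sum_{j\in S}\mu_j\nabla f_j(u).$$
By Sard's theorem these maps have a common regular value $\zeta\in[0,1]^D$. Each $\Sigma_S=\Psi_S^{-1}(\zeta)$ is then empty or a manifold of dimension $|S|$.

*Step 1: one point per cell.* Draw independent uniform shifts $y_j\in[0,1]$. A *cell* is a nonempty set of the form
$$Z=\{u\in\Omega: y_j+k_j\le f_j(u)\le y_j+k_j+1\text{ for all }j\},\qquad k_j\in\mathbb Z.$$
The cells cover $\Omega$. On each cell, $\phi(u)+\langle\zeta,u\rangle$ attains its minimum at some point $u_Z$. Every $u\in Z$ satisfies $V(u)\ge\mathrm{vol}(Z)$ and $\beta(u)/J(u)\le e^D/J(u_Z)$. So the integral is at most $e^D\sum_Z1/J(u_Z)$.

Let $S=\{j:f_j(u_Z)\in y_j+\mathbb Z\}$. By Sard's theorem, for almost every $y$ the gradients indexed by $S$ are independent at $u_Z$. Thus $S$ is admissible and $|S|\le D$. Near $u_Z$, the level set of $f_S$ lies in $Z$. The Lagrange condition therefore gives a $\mu$ with $(u_Z,\mu)\in\Sigma_S$. The point $u_Z$ belongs to at most $2^D$ cells, so the integral is at most

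$$(2e)^D\sum_{S}\ \sum_{\substack{(u,\mu)\in\Sigma_S\\ f_S(u)\in y_S+\mathbb Z^S}}\frac1{J(u)}, \tag{3}$$

where $S$ ranges over admissible sets of size at most $D$.

*Step 2: averaging over shifts.* Write $df_S=\bigwedge_{j\in S}df_j$. Its coefficients in the forms $du_I$, for $I\subseteq\{1,\dots,D\}$ with $|I|=|S|$, are minors and so are bounded by $J$. Applying the area formula twice, the mean of the inner sum in (3) is

$$\int_{\Sigma_S}\frac{|df_S|}{J}\le\sum_I\int_{\Sigma_S}|du_I|=\sum_I\int_{(0,1)^I}\#\{(u,\mu)\in\Sigma_S:u_I=c\}\,dc. \tag{4}$$

For $S=\emptyset$, read the right side as $\#\Sigma_\emptyset$.

*Step 3: counting.* By Sard's theorem, for almost every $c$ the points counted in (4) are isolated solutions of $\Psi_S=\zeta$, $u_I=c$.

Let $Q$ be the product of all denominators. Each $Q^2\nabla f_j$ is polynomial, of degree at most $2r_i$ in $u_i$. Thus $G=Q^{4D}J^2$ is a polynomial of degree at most $4Dr_i$ in $u_i$, and
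$$\nabla\phi=\frac{\nabla G}{2G}-2D\frac{\nabla Q}{Q}-\frac{\nabla\beta}{\beta}.$$
Multiply $\Psi_S=\zeta$ by $GQ^2\beta$, which is positive on the open set $\Omega$. The points counted remain isolated solutions of a polynomial system in at most $2D$ variables, of degree at most $8Dr_i$ in $u_i$ and one in each $\mu_j$. By Lemma 4.2 there are at most $\Lambda^C$ of them. Summing over at most $2^D$ sets $I$ and $\Lambda$ sets $S$ finishes the proof. □

The tolerances we need depend on the agent's choices, and hence on the true parameter. There are too many tolerance vectors for a union bound, but a small family can stand in for all of them.

**Lemma 4.4.** *There is a family $\mathcal E$ of at most $\Lambda^C$ tolerance vectors such that, for every $u$ and $\varepsilon$, some $\varepsilon'\in\mathcal E$ satisfies $\varepsilon'\le\varepsilon$ coordinatewise and $J_{\varepsilon'}(u)\le\Lambda J_\varepsilon(u)$.*

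*Proof.* In each layer choose a set $S_g$ of $D_g$ coins whose vectors $\nabla F_i(u)/\varepsilon_i\in\mathbb R^{D_g}$ have the largest absolute determinant. It is nonzero because of the coordinate coins. By Cramer's rule, every coin $j$ of the layer satisfies
$$\nabla F_j=\sum_{i\in S_g}c_{ji}\frac{\nabla F_i}{\varepsilon_i},\qquad |c_{ji}|=\varepsilon_i\frac{|\det\nabla F_{S_g-i+j}|}{|\det\nabla F_{S_g}|}\le\varepsilon_j,$$
where $S_g-i+j$ replaces row $i$ by row $j$. Let $\varepsilon'_j$ be the smallest element of $\mathbb D$ that is at least $\max_i|c_{ji}|$. Then $\varepsilon_j'\le\varepsilon_j$.

By Cauchy–Schwarz and $D_g\le s_g$,
$$\sum_{j\text{ in layer }g}\frac{\nabla F_j\nabla F_j^\top}{(\varepsilon_j')^2}\preceq s_g^2\sum_{i\in S_g}\frac{\nabla F_i\nabla F_i^\top}{\varepsilon_i^2}.$$
Sum over $g$, take determinants, and expand the right side by Cauchy–Binet. Each term uses at most $D_g$ coins from layer $g$, so $J_{\varepsilon'}^2\le J_\varepsilon^2\prod_gs_g^{2D_g}\le\Lambda^2J_\varepsilon^2$.

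Let $\mathcal E$ consist of all vectors $\varepsilon'$ that arise this way. On layer $g$, such a vector is determined by $S_g$, the tolerances on $S_g$, and the signs of $c_{ji}^2-\rho^2$ for $\rho\in\mathbb D$. The first two have $(Ls_g)^{CD_g}$ possibilities. Once they are fixed, the signs are those of at most $4Ls_g^2$ polynomials of degree at most $4s_g^3$ in $D_g$ variables. By (F3) these also have $(Ls_g)^{CD_g}$ possibilities. Multiplying over layers gives the bound. □

**Theorem 4.5.** *In any coin model and for any agent, with probability at least $1-\delta$ the true parameter $u^*$ satisfies*
$$\pi(u^*\mid H)\le\Lambda^C\delta^{-3}\,q(u^*\mid H).$$

*Proof.* Let $\eta=2^{-L}$. Consider a coin $j$ in layer $g$. Write $p\le1/2$ for the probability of its rarer face under $u^*$, and $h$ for the number of times that face appears in its $n$ tosses.

Generate $T$ tosses of each coin in advance. Bernstein's inequality and a union bound over coins and prefixes show that, with probability at least $1-\delta/2$, every coin satisfies

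$$|h-np|\le2L\max(1,\sqrt{np}),\qquad\text{and}\qquad h=0\text{ if }p<\eta. \tag{5}$$

Assume (5). Set $\omega=\sqrt{p/n}$ if $np\ge1$, and $\omega=\max(p,\eta)$ otherwise. In both cases $\omega\ge\eta$. Put $\gamma=1/(Ls_g)$, and let $\varepsilon_j$ be the largest power of two not exceeding $\gamma\omega$. It lies in $\mathbb D$.

*The posterior.* Change $p$ by $t$, where $|t|\le\varepsilon_j$. If $p<\eta$, then $h=0$, and the coin's log-likelihood falls by at most $4n|t|\le4\gamma$.

If $p\ge\eta$, then $\omega/p=1/\max(1,\sqrt{np})$, $n\omega^2\le p$ and $h\le3L\max(1,np)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the fall is at most
$$\frac{|t|\,|h-np|}{p(1-p)}+\frac{t^2h}{p^2}+\frac{t^2n}{(1-p)^2}\le4\gamma L+3\gamma^2L+2\gamma^2.$$
Either way it is at most $9/s_g$, which totals at most 9 per layer. So the likelihood throughout the set defining $V_\varepsilon(u^*)$ is at least $\Lambda^{-C}$ times its value at $u^*$. Hence

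$$\pi(u^*\mid H)\le\Lambda^C/V_\varepsilon(u^*). \tag{6}$$

*The proposal.* One of the three centers in Algorithm 1 is within $\min(1,2L\omega)$ of $F_j(u^*)$. It is the empirical frequency if $np\ge1$, and 0 or 1 otherwise. Some radius in $\mathbb D$ lies between this bound and $4L\omega\le8L^2s_g\varepsilon_j$. Therefore $\psi_j(F_j(u^*))\ge1/(CL^3s_g\varepsilon_j)$. Inadmissible sets have zero determinant, so (2) gives

$$q(u^*\mid H)\ge\Lambda^{-C}\sum_{|S|=D}\frac{|\det\nabla F_S(u^*)|}{\prod_{j\in S}\varepsilon_j}\ge\Lambda^{-C}J_\varepsilon(u^*). \tag{7}$$

*The ratio.* Since $V_{\varepsilon'}\le V_\varepsilon$ when $\varepsilon'\le\varepsilon$, inequalities (6) and (7) and Lemma 4.4 yield
$$\frac{\pi(u^*\mid H)}{q(u^*\mid H)}\le\frac{\Lambda^C}{\beta(u^*)}\sum_{\varepsilon'\in\mathcal E}\frac{\beta(u^*)}{V_{\varepsilon'}(u^*)J_{\varepsilon'}(u^*)}.$$
The right side no longer involves the agent. By Lemma 4.3 and Markov's inequality, the sum is at most $\Lambda^C/\delta$ except with probability $\delta/4$. Also $\mathbb E\,\beta(u^*)^{-1/2}\le4^D$, so $1/\beta(u^*)\le(4^{D+1}/\delta)^2$ except with probability $\delta/4$. □

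This theorem is useful apart from clustering. With a single layer of size $s$, Lemma 4.1 turns it into a posterior sampler for any adaptively observed rational model, with expected error $2\delta$ and cost $(s\log(T/\delta))^{O(D)}\delta^{-4}$ given the counts. A grid at the resolution of the data would cost $T^{\Omega(D)}$.

### 4.3 Sampling over all clusterings

A clustering model has degree up to $T$, which is too large for Theorem 4.5 to help directly. However, once an item has been observed often enough, a rough description of the clusters reveals its label. Later observations of that item are then coins of degree one. TCRS guesses this rough description, which we call a *hint*.

For now assume the prior is supported on $K\le\kappa$. Fix $\delta\in(0,1/2]$ and set

$$\ell=\Big\lceil\log_2\frac{2NT}\delta\Big\rceil,\qquad b=25\kappa\ell,\qquad m_g=b^{2^g},\qquad \Gamma=b^{2\kappa}\Big(\frac{(2d\kappa)^\kappa}{\delta}\Big)^{16}.$$

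**The target** Number the blocks in uniformly random order, giving labels $z_i\in\{1,\dots,K\}$. Give block $k$ an auxiliary weight $w_k$, uniform on $[n_k,n_k+\sqrt{n_k}]$, and let $W_k$ be the power of two in $[2n_k,4n_k)$. Encode the weights and parameters as $u\in(0,1)^{Kd}$ through

$$w_k=W_ku_{k,0},\qquad \theta_{k,o}=u_{k,o}\prod_{1\le o'<o}(1-u_{k,o'})\quad(1\le o\le d), \tag{8}$$

with the convention $u_{k,d}=1$. For uniform $\theta_k$, the coordinates $u_{k,1},\dots,u_{k,d-1}$ are independent, with $u_{k,o}\sim\mathrm{Beta}(1,d-o)$. Their joint density is at most $(d-1)!$.

Define the following for each cluster $k$:

- $\Delta_k=\min_{l\ne k}|\theta_{k,1}-\theta_{l,1}|$, with $\Delta_1=1$ if $K=1$.
- $g_k$ is the least $g\ge0$ with $m_g\ge25\ell/\Delta_k^2$.
- $c_k$ is $\theta_{k,1}$ rounded down to a multiple of $1/m_{g_k}$.

The *true hint* is $a=(K,(W_k,g_k,c_k)_{k\le K})$. We will sample $\xi=(a,z,u)$. Its prior density $p(\xi)$ is explicit, and vanishes unless $z$ uses all $K$ labels and $a$ is the true hint of $(z,u)$.

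Call a hint *allowed* if $K\le\kappa$, every $W_k\in\{2,4,\dots,2^\ell\}$, every $c_k$ is a multiple of $1/m_{g_k}$ in $[0,1)$, and $\prod_km_{g_k}\le\Gamma$.

**Lemma 4.6.** *There are at most $\Gamma^3$ allowed hints, and the true hint is allowed with probability at least $1-\delta$.*

*Proof.* For given $K$ and $(g_k)$, the number of choices of $(c_k)$ is $\prod_km_{g_k}\le\Gamma^2\prod_km_{g_k}^{-1}$. Since $\sum_gm_g^{-1}\le1$, there are at most $\kappa\ell^\kappa\Gamma^2\le\Gamma^3$ allowed hints.

Next, condition on $K$ and sort the numbers $\theta_{k,1}$. Their minimum and their $K-1$ gaps have joint density at most $K!\,d^K$. For $K\ge2$, each $\Delta_k$ is a gap, and each gap is used at most twice. Since $\int_0^1x^{-1/2}dx=2$, we get $\mathbb E\prod_k\Delta_k^{-1/4}\le(2d\kappa)^\kappa$, which also holds for $K=1$. Minimality of $g_k$ gives $m_{g_k}\le b^2\Delta_k^{-4}$. Markov's inequality finishes the proof. □

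**The reference model** Each allowed hint $a$ defines a simpler model $P_a$. In it, $u$ is uniform on $(0,1)^{Kd}$ and determines $w,\theta$ by (8). The labels are independent, with probabilities proportional to $w$, and the same agent collects the data. Write $p_a$ and $\pi_a$ for its prior and posterior densities. The next lemma is proved in Section 8.

**Lemma 4.7.** *For every allowed $a$ and all $z,u$, we have $p(a,z,u)\le M_0\,p_a(z,u)$, where $M_0=C^\kappa N$.*

**Announcements** Imagine that an item with label $k$ has this label announced after its $m_{g_k}$-th observation. The agent does not see announcements. Let $H^+$ be the history with them included.

Under $P_a$, and given $u$, the items are independent. So $H^+$ is generated by the following draws, where $x$ is the current item's count vector, $|x|$ is its sum, and $m_{-1}=0$.

1. An unannounced item with $m_{g-1}\le|x|<m_g$ yields outcome $o$ with probability proportional to $\sum_{k:g_k\ge g}w_k\theta_k^x\theta_{k,o}$.
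2. When it reaches $|x|=m_g$, a label $k$ with $g_k=g$ is announced with probability proportional to $w_k\theta_k^x$. Silence has weight $\sum_{k:g_k>g}w_k\theta_k^x$, and is omitted if this sum is empty.
3. An item announced as $k$ yields outcomes from $\theta_k$.

A draw with positive weights $y_1,\dots,y_s$ amounts to tossing coins of bias $y_i/(y_i+\dots+y_s)$, for $i<s$, until one lands heads. Thus $H^+$ is the history of a coin model with at most $(d+\kappa)T$ tosses. Coins are indexed by count vectors, so items share them. Draws of the third kind use the coordinate coins $u_{k,o}$ of layer 0.

For $0\le g\le\max_kg_k$, layer $g$ has the variables of the clusters with $g_k\ge g$. It contains their coordinate coins and the coins for the first two kinds of draw at that $g$. These number at most $(m_g+1)^d(d+\kappa)+\kappa d$ and have degree at most $dm_g$. We may therefore take $s_g=m_g^{2d}$.

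We run Algorithm 1 on this model with accuracy $\delta_1=\delta/(M_0\Gamma^3)$, and call its density $q_a(u\mid H^+)$. Its parameter $L$ is $O(\log\Gamma+\ell)\le b^C$. Since $\prod_{g\le g_k}m_g\le m_{g_k}^2$,

$$\Lambda=\prod_k\prod_{g\le g_k}(Lm_g^{2d})^d\le\prod_km_{g_k}^C\le\Gamma^C. \tag{9}$$

**Decoding** TCRS reconstructs the announcements from $H$ and $a$. Put $\rho_g=\sqrt{\ell/m_g}$. When an unannounced item reaches $m_g$ observations, announce $k$ if $g_k=g$ and the item's frequency of outcome 1 is within $2\rho_g$ of $c_k$. Decoding fails if two labels qualify, or if none does and silence is impossible.

Algorithm 2 TCRS

```
Input: history H, prior, κ, δ
repeat ⌈M/δ⌉ times, with M = (ΓN)^C as in (10) below
    Choose an allowed hint a uniformly
    Decode H⁺ from H and a
    u = RootPropose(coin model of a, counts in H⁺)
    (if either step fails, this draw has weight 0)
    Draw each label z_i with probability proportional to w_k θ_k^{x_i}
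    Give ξ = (a, z, u) weight p(ξ) ∏_i θ_{z_i}^{x_i} / q(ξ | H)
Choose one draw in proportion to its weight
Return its partition and parameters
```

Here $q(\xi\mid H)$ is $q_a(u\mid H^+)\,\pi_a(z\mid u,H)$, computed from the decoded $H^+$ and divided by the number of allowed hints.

**Theorem 4.8.** *Fix $d$ and $\sigma$. For every prior of the form (1), every $\kappa\ge1$ and every $\delta\in(0,1/2]$, TCRS can be run in time*
$$(\kappa\ell)^{C\kappa}(N/\delta)^C\,T\ \le\ \kappa^{O(\kappa)}(NT/\delta)^{O(1)}$$
*so that its output law $\hat\pi(\cdot\mid H)$ satisfies, for every agent,*
$$\mathbb E\,\big\|\hat\pi(\cdot\mid H)-\pi(\cdot\mid H)\big\|_{TV}\le\delta+\Pr[K>\kappa].$$
*Here $\pi(\cdot\mid H)$ is the joint posterior of the partition and its parameters. The expectation is over an environment drawn from the prior and the history collected in it.*

*Proof.* First suppose $K\le\kappa$ always. Let $\xi^*=(a,z,u)$ be the truth. We exclude four events.

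*(i) The true hint is not allowed.* By Lemma 4.6 this has probability at most $\delta$.

*(ii) Decoding with the true hint is wrong.* By Hoeffding's inequality, except with probability $2NTe^{-2\ell}\le\delta$, every item's frequency after $m_g$ observations is within $\rho_g$ of its mean, for all $m_g\le T$. For $g=g_k$ we have $|c_k-\theta_{k,1}|\le\rho_g$ and $\Delta_k\ge5\rho_g$. So the frequency is within $2\rho_g$ of $c_k$ for items of cluster $k$, and at least $3\rho_g$ away for all others. Decoding is then correct.

*(iii) The marginal likelihood is unusually small.* Let $P(H)$ be the probability of the history under the actual prior. For each allowed $a'$, the event $P(H)<\delta\Gamma^{-3}P_{a'}(H)$ has $P$-probability at most $\delta\Gamma^{-3}$. Exclude all of these events, at total cost $\delta$. Bayes' rule and Lemma 4.7 then give
$$\pi(\xi^*\mid H)\le M_0\Gamma^3\delta^{-1}\,\pi_a(u\mid H)\,\pi_a(z\mid u,H).$$

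*(iv) The root proposal is too small.* Fix an allowed hint $a$ and work under $P_a$. The ratio $\pi_a(u\mid H)/\pi_a(u\mid H^+)$ has conditional mean at most one given $H^+$. By Markov's inequality and Theorem 4.5, except with probability $2\delta_1$,
$$\pi_a(u\mid H)\le\delta_1^{-1}\pi_a(u\mid H^+)\le\Lambda^C\delta_1^{-4}q_a(u\mid H^+).$$
Given $(a,z,u)$, the law of $H^+$ is the same under $P$ and $P_a$. By Lemma 4.7, the $P$-probability that the true hint is $a$ and this inequality fails is at most $2M_0\delta_1$. Summing over allowed hints gives at most $2\delta$.

Outside these events, the factor $\pi_a(z\mid u,H)$ cancels from the importance ratio. Using (9), with probability at least $1-5\delta$,

$$\frac{\pi(\xi^*\mid H)}{q(\xi^*\mid H)}\le M_0\Gamma^6\delta^{-1}\Lambda^C\delta_1^{-4}\le(\Gamma N)^C=M. \tag{10}$$

Lemma 4.1 bounds the expected error by $6\delta$, and discarding the auxiliary variables cannot increase it. Each draw costs at most $(\Gamma N)^CT$, and $\Gamma\le(\kappa\ell)^{C\kappa}\delta^{-16}$. Replacing $\delta$ by $\delta/6$ gives the stated error and the first time bound. The second follows from $\ell^\kappa\le\kappa^\kappa e^\ell$.

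For a general prior, run TCRS on the prior conditioned on $K\le\kappa$, which still has the form (1). (If that event is null, there is nothing to prove.) The expected error equals the total variation distance between the joint laws of (history, output) and (history, truth). Conditional on $K\le\kappa$, these laws are within $\delta$. The complementary event adds at most its probability. □

## 5 Results for Reinforcement Learning

Theorem 4.8 holds for every agent, so in particular it holds for exact PSRL. This lets us reproduce a whole run of that algorithm. Let $N=|\mathcal S||\mathcal A|\ge3$, and consider $E$ episodes of length $\tau$, with $T=E\tau$ and rewards in $[0,1]$.

**Theorem 5.1.** *Fix $d$ and the prior's parameters. Let the prior cluster all pairs jointly, or cluster states independently for each action. PSRL using TCRS can be run so that the joint law of the true MDP, the sampled MDPs and the trajectory is within total variation distance $\delta$ of that under exact PSRL. The total running time is*

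- *$(NT/\delta)^{C}$ for the Poisson mixture, and*
- *$(NT/\delta)^{C\log\log N}$ for the CRP.*

*With $\delta=1/(2T)$, its Bayesian regret differs from that of exact PSRL by at most 1.*

*Proof.* With one clustering per action, the posterior factorizes. For each factor, observations of the other actions are independent of its parameters and count as the agent's internal randomness. So in either case Theorem 4.8 applies to each of at most $NT$ calls.

Let $X=2NT/\delta$. Use accuracy $1/X$ in each call, and choose $\kappa$ with $\Pr[K>\kappa]\le1/X$. Along a run of exact PSRL, couple each exact sample maximally with a TCRS sample, given the history. Some pair differs with probability at most $NT\cdot2/X=\delta$. Until that happens the two algorithms can be kept identical. This proves the total variation bound, and the regret claim follows because regret lies in $[0,T]$.

It remains to choose $\kappa$. For the Poisson mixture, $K-1$ is at most a $\mathrm{Poisson}(\lambda)$ variable. For the CRP, it is a sum of independent Bernoulli variables with total mean at most $\alpha(1+\log N)$. Let $\mu\ge1$ bound the relevant mean. In both cases
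$$\Pr[K>\kappa]\le\mu^\kappa/\kappa!\le(e\mu/\kappa)^\kappa.$$
Take the least integer $\kappa\ge e^2\mu$ with $\kappa\log(\kappa/(e\mu))\ge\log X$. By minimality, $\kappa\log(\kappa/(e\mu))\le C(\mu+\log X)$. Since $\log(\kappa/(e\mu))\ge1$,
$$\kappa\log\kappa\le(2+\log\mu)\,\kappa\log\frac{\kappa}{e\mu}\le C(2+\log\mu)(\mu+\log X).$$
This is $O(\log X)$ for the Poisson mixture and $O(\log X\log\log N)$ for the CRP. Planning by backward induction takes polynomial time, so Theorem 4.8 gives both bounds. □

Every Bayesian regret bound for exact PSRL under these priors therefore carries over. For example, suppose the outcome can be read from the reward and next state. Goo and Hong [2026] prove that exact PSRL has Bayesian regret
$$\tilde O\big(\sqrt{|\mathcal S||\mathcal A|\tau^3E}+|\mathcal S|^2|\mathcal A|\tau^2\big)$$
under any prior. The same bound now holds for an efficient agent that considers every clustering.

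## 6 Discussion

The CRP case of Theorem 5.1 covers the per-action prior that Mandel *et al.* [2016] could only approximate by Gibbs sampling. TCRS needs no initialization and no stopping heuristic. It also does not assume that similar states are close in the transition graph.

The result has four limits. The guarantee is an average over the prior, as Bayesian regret is, and says nothing about arbitrary datasets. The exponent grows with the number of outcomes and is large, so this is a complexity result and we report no experiments. We count real-arithmetic operations and have not analyzed rounding. Finally, the CRP bound falls short of polynomial by a factor of $\log\log N$ in the exponent.

## 7 Conclusion

An agent need not restrict its clusterings to have both efficient computation and the guarantees of posterior sampling. On histories generated by the model, the number of clusters can be removed from the exponent of the sample size, whatever the exploration policy. The main open question is whether $\kappa^{O(\kappa)}$ can be replaced by $2^{O(\kappa)}$ in Theorem 4.8, which would make the CRP case polynomial too.

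## 8 Appendix

*Proof of Lemma 4.2.* Let $\nu=1+\lceil\log_2\prod_i2r_i\rceil$, so $\nu>n$. Introduce variables $y_{i,t}$ for $0\le t\le\log_\nu r_i$, where $y_{i,0}$ is the original variable, together with the equations $y_{i,t+1}=y_{i,t}^\nu$. Rewrite each monomial using the base-$\nu$ digits of its exponents. The new zero set is homeomorphic to the old one.

The new system has $n'\le n+\nu/\log_2\nu\le2\nu$ variables and degree at most $\nu n'\le2\nu^2$. Isolated solutions are connected components. So (F1) and (F2) give the bound
$$(2\nu^2)^{Cn'}\le\nu^{O(n)}2^{O(\nu)}\le n^{O(n)}2^{O(\nu)},$$
where the last step uses $\nu^n\le n^ne^\nu$. This is $(\prod_i2nr_i)^{O(1)}$. □

*Proof of Lemma 4.7.* Let $s(n)$ be the probability that there are $K$ blocks with ordered sizes $n=(n_1,\dots,n_K)$. By (1), for fixed $K$ it is proportional to $\prod_k\chi(n_k)/n_k!$, and $\chi(m)/m!=\Theta(m^{-1-\sigma})$.

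Suppose $n_1$ is the largest size. Consider the vectors $n'$ with sum $N$ and $n_k/2\le n_k'\le n_k$ for $k\ge2$. There are at least $\prod_{k\ge2}(n_k/2)$ of them. Each has $n_1\le n_1'\le Kn_1$, and so $s(n')\ge C^{-K}s(n)$. Their probabilities sum to at most one, which gives $s(n)\le C^KN/\prod_kn_k$.

By Stirling's bounds, a labeling $z$ with these sizes has probability
$$s(n)\frac{\prod_kn_k!}{N!}\le C^KN\prod_kn_k^{-1/2}\Big(\frac{n_k}N\Big)^{n_k}.$$
Given $z$, the density of $u$ is at most $\prod_k(d-1)!\,W_k/\sqrt{n_k}\le C^K\prod_k\sqrt{n_k}$. Hence
$$p(a,z,u)\le C^KN\prod_k(n_k/N)^{n_k}.$$

Where $p>0$, we have $w_k=n_k(1+t_k)$ with $0\le t_k\le n_k^{-1/2}$. Using $t-t^2/2\le\log(1+t)\le t$ for $t\ge0$,
$$\log\frac{p_a(z,u)}{\prod_k(n_k/N)^{n_k}}=\sum_kn_k\log(1+t_k)-N\log\Big(1+\frac{\sum_kn_kt_k}N\Big)\ge-\frac K2.$$
Combining the last two displays proves the lemma. □
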